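# Ranking Peer-to-Peer Networks by the Makespan of Random Job Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether communication networks can be ranked without knowing the size of an application or its deadline. The setting is the peer-to-peer model of Prieto-Castrillo, Astillero and Botón-Fernández, with randomly allocated job chains, equal link latencies and no queues. Our rankings are in the sense of stochastic dominance of the makespan, and hold for every number and length of chains and every clustering parameter. When all routers host equally many computing modes, the generalised tree shift never slows a network down. Hence the path is the slowest connected network of its size, and the star is the fastest tree. When each chain returns its output to its origin, we find an optimum among all trees with a given list of degrees and a given list of numbers of modes per router. It is the greedy tree, with modes placed by decreasing betweenness and ties broken breadth first. Without the return transfer such an optimum need not exist. Known inequalities for walks and distances in trees are the special cases of the tightest deadline and of two jobs. The main tool is a stochastic form of the four-point condition.

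**Keywords:** complex networks, distributed computing, makespan, stochastic dominance

## I. Introduction

A distributed computing infrastructure is built before its applications are known. A comparison between two topologies is therefore most useful when it survives a change of workload.

In 2005 da Fontoura Costa *et al.* [1] simulated the effect of topology on the execution of independent jobs. Prieto-Castrillo, Astillero and Botón-Fernández [2] added dependencies. In their model an application consists of $c_J$ chains of $\omega$ jobs. Each chain travels among randomly chosen computing modes, and the longest itinerary sets the makespan. For job pairs they related the expected makespan to the average distance when $c_J=1$ and to the diameter when $c_J$ is large. Their simulations also showed the benefit of mapping services to routers of high betweenness. For longer chains the successive transfers are dependent, and the distribution of their sum was left implicit. This raises our question: *is there a network, or a service mapping, that is best or worst for all these applications and all deadlines at once?*

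The nearest results come from extremal graph theory. Wang [3] and Zhang *et al.* [4] proved that the greedy tree has the least average distance among trees with given degrees. Schmuck, Wagner and Wang [5] extended this to every nonnegative nondecreasing function of the distance; see [6] for a wider framework. On regular trees, Pruss [7] proved a rearrangement inequality for decreasing functions of the distance by the reflection method of Baernstein and Taylor [8]. In terms of chains, these distance inequalities concern a single transfer.

Csikvári [9] introduced the generalised tree shift and showed that it increases the number of closed walks of each length. Bollobás and Tyomkyn [10] did the same for all walks, and Csikvári and Lin [11] for homomorphisms from starlike trees. Andriantiana and Wagner [12] proved that the greedy tree has the most closed walks for its degrees. Walk counts describe long chains, but only in the event that every transfer takes one hop. Nagar [13] followed eigenvalues of the matrix $(q^{d(x,y)})$ along the shift. That matrix allows long transfers, but comparing it at fixed $q$ does not compare distribution functions.

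Da Silva and Nikiforov [14] proved that any nonnegative linear combination of distances is maximised, over connected graphs on a given vertex set, by a path. With the minimax theorem and Jensen's inequality, this already shows that the path maximises the *expected* makespan when modes are spread evenly. That argument controls neither the probability of meeting a deadline nor the expected parallel efficiency. Stochastic dominance results of the kind we need are known in Euclidean space [15], where they rest on convexity and Steiner symmetrisation.

To our knowledge, no earlier work ranks networks by the whole distribution of the length of a random chain. Section II shows that such a ranking does not follow from a ranking of distances. Section III sets out the model and two inequalities for its generating functions. The rankings are proved in Sec. IV, and their scope is discussed in Sec. V. The two inequalities are derived in the appendices.

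## II. A case study on sixteen routers

Take two adjacent hubs and attach to each three legs, each leg being a path of two routers. Lengthen two of the legs by new leaves $a$ and $b$. Call the tree $T^*$ if these legs belong to the same hub, and $T$ otherwise. Both trees have two routers of degree 4, eight of degree 2 and six leaves. The tree $T^*$ is the greedy tree for these degrees, as defined in Sec. IV B. By [5], it has at least as many pairs of routers within any given distance as $T$.

Send three jobs to random routers, with consecutive jobs on different routers. There are $16\cdot15^2=3600$ equally likely allocations. We compare the numbers that need at most 9 hops.

Deleting $a$, or $b$, or both, makes the trees isomorphic. Thus only allocations containing both leaves matter. We have $d(a,b)=6$ in $T^*$ and $d(a,b)=7$ in $T$, so $aba$ and $bab$ are too long. Let $v$ be any other router.

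| Allocations | Condition on $v$ | $T^*$ | $T$ |
|---|---|---|---|
| $abv,\ vba,\ bav,\ vab$ | within $9-d(a,b)$ hops of the middle job | $4\cdot3$ | $4\cdot2$ |
| $avb,\ bva$ | within one hop of the path from $a$ to $b$ | $2\cdot7$ | $2\cdot10$ |
| Total | | $26$ | $28$ |

So $T$ is more likely than $T^*$ to meet this deadline.

In fact no tree with these degrees is best for all deadlines. The mean number of hops is twice the average distance, which $T^*$ minimises [3, 4]. A tree that was best for all deadlines would thus have the same mean as $T^*$, and hence the same distribution. The table excludes this.

## III. A probabilistic model and its generating functions

### A. Infrastructure, allocation and time metrics

The network is a finite connected graph with hop distance $d$. It carries $n_S\ge2$ computing modes. The number of modes at a router is its *occupancy*, which may be zero. The distance between two modes is that between their routers. A network together with a placement of its modes is a *configuration*.

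We use the peer-to-peer case of [2], with the placement held fixed. The $c_J$ chains are allocated independently. The first job of a chain goes to a uniformly random mode $X_1$. Each later job stays at the mode of its predecessor with probability $c$, the clustering parameter. Otherwise it moves to one of the other modes, chosen uniformly. All these choices are independent. We consider three lengths:

$$
U=\sum_{i=1}^{\omega-1}d(X_i,X_{i+1}),\qquad U^\circ=U+d(X_\omega,X_1),\qquad U^u=d(u,X_1)+U+d(X_\omega,u). \tag{3.1}
$$

The first is the *one-way* chain of [2]. The other two, which we add, are *round trips*. A *closed* chain returns its output to its first mode. An *anchored* chain is submitted from a fixed router $u$ and reports back there.

If $U_1,\dots,U_{c_J}$ are the lengths of the chains, the makespan is

$$
MK=\omega\,PT+LAT\cdot\max_i U_i, \tag{3.2}
$$

where $PT>0$ is the processing time of a job and $LAT>0$ is the latency of a link.

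Of two configurations with the same $n_S$, we call the first **faster** for a given kind of chain if its value of $\Pr[MK\le t]$ is at least as large **for all $\omega$, $c_J$, $c$ and $t$**. Equality is allowed. A faster configuration has no larger expected makespan. It also has no smaller expected parallel efficiency, since that metric is inversely proportional to $MK$. By independence, it suffices to compare single chains.

### B. Words and their series

A *word* is a finite sequence of modes, called its letters, in which consecutive letters differ. Erasing the jobs that stay in place turns an allocation into a word and preserves the lengths (3.1). The law of the number $k$ of letters depends only on $\omega$ and $c$. Given $k$, the word is uniform. It is therefore enough to compare, for all $k$ and $t$, the numbers of $k$-letter words of length at most $t$. Length always means the number of hops.

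The *series* of a family of words has a term $z^kq^\ell$ for each word with $k$ letters and length $\ell$. Let $\mathcal N$ be the set of formal power series in $z$ whose coefficients are polynomials in $q$ with nonnegative coefficients. Write

$$
F\succeq F'\quad\text{if}\quad F-F'\in(1-q)\mathcal N. \tag{3.3}
$$

Division by $1-q$ forms cumulative sums, so this is the comparison we need. The relation is transitive. It is preserved by addition and by multiplication by elements of $\mathcal N$. In particular, inequalities between elements of $\mathcal N$ can be multiplied together.

More generally, each mode may carry its own *weight* in $z\mathcal N$ in place of $z$. The weight $\operatorname{wt}$ of a word is the product of the weights of its letters. For routers $x,y$ put

$$
\Gamma(x,y)=\sum_{s_1\cdots s_k}\operatorname{wt}(s_1\cdots s_k)\,q^{\,d(x,s_1)+d(s_1,s_2)+\dots+d(s_k,y)}. \tag{3.4}
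$$

The sum runs over all words, and the empty word contributes $q^{d(x,y)}$. Note that $\Gamma(x,y)=\Gamma(y,x)$.

The modes at one router can be *merged* into a single mode, whose weight is the total weight of the nonempty words in those modes. Grouping consecutive letters at that router shows that merging changes neither $\Gamma$ nor the series of one-way words.

Round trips are expressed through $\Gamma$ as follows. Divide the modes into *background* and *marked* ones, and compute $\Gamma$ from the background modes alone. Call a word *cyclic* if its first and last letters differ, and measure its closed length. The cyclic words that begin with a marked letter, and whose marked letters are $s_1,\dots,s_j$ in order, have series

$$
z^j\prod_{i=1}^{j}\bigl[\Gamma(s_i,s_{i+1})-\delta_{s_i,s_{i+1}}\bigr],\qquad s_{j+1}=s_1. \tag{3.5}
$$

The Kronecker delta removes the empty word between equal letters, so every factor lies in $\mathcal N$. The same formula holds for anchored words if $s_1=u$ is an extra letter that occurs once and carries no factor $z$.

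**Round-trip criterion.** *Suppose that a change of configuration preserves the distances among background modes and increases every product (3.5) in the order $\succeq$. Then the new configuration is faster for the corresponding kind of round trip.*

For anchored chains, sum over the sequences of marked letters. For closed chains, consider the cyclic words of a given length with $k$ letters, of which $j\ge1$ are marked. By rotation, exactly a fraction $j/k$ of them begin with a marked letter. Words with no marked letter are unaffected, so the comparison extends to all cyclic words. Finally, a non-cyclic word with more than one letter is a cyclic word followed by its own first letter, and has the same closed length.

### C. Two inequalities for itineraries

Four routers can be joined in pairs in three ways. In a tree the two largest total distances are equal, which is the four-point condition [16]. The following lemma shows that comparisons between these totals survive the insertion of random stops.

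**Lemma 1.** *Let the network be a tree, with any placement of modes and any weights in $z\mathcal N$. If four routers, not necessarily distinct, satisfy*

$$
d(x_1,x_2)+d(x_3,x_4)\le d(x_1,x_3)+d(x_2,x_4), \tag{3.6}
$$

*then*

$$
\Gamma(x_1,x_2)\,\Gamma(x_3,x_4)\succeq\Gamma(x_1,x_3)\,\Gamma(x_2,x_4). \tag{3.7}
$$

Now take the path with routers $0,\dots,L$, each hosting one mode of the same weight $g\in z\mathcal N$. Put $R_L=\Gamma(0,0)=\Gamma(L,L)$ and $S_L=\Gamma(0,L)$. Let $W_L$ be the series of one-way words that begin with the mode $0$.

**Lemma 2.** *For all $M\ge L\ge0$:*

1. $R_L^2\succeq S_L^2$;
2. $W_M\in W_L\,\mathcal N$;
3. $W_LR_L\succeq W_LS_L$.

The factor $W_L$ in the last statement cannot be dropped. For $L=1$ and $g=z$, the one-letter terms of $R_L$ and $S_L$ are $1+q^2$ and $2q$, which are incomparable. The lemmas are proved in Appendices A and B.

## IV. Main results

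### A. Effect of the network topology

Let $P=p_0p_1\cdots p_L$, with $L\ge1$, be a path in a connected network $G$. Suppose that its links are bridges and that its interior routers have degree 2. The routers off $P$ form a set $A$ on the side of $p_0$ and a set $B$ on the side of $p_L$. The *shift* along $P$ reconnects to $p_0$ every link between $p_L$ and $B$. For trees this is the operation of [9]. Here the two sides may contain cycles.

**Theorem 1.** *Let all routers host the same number of modes, and consider one-way or closed chains. Then every shift produces a faster network. Consequently every connected network on $n$ routers is faster than the path on $n$ routers, and the star on $n$ routers is faster than every tree on $n$ routers.*

*Proof.* Let $G'$ be the shifted network. With distances measured in $G$, put $|v|=d(v,p_0)$ for $v\in A$ and $|v|=d(v,p_L)$ for $v\in B$. Distances within $A\cup P$ agree in $G$ and $G'$. So do distances within $B\cup P$, once $P$ is reversed. Merging the modes at a router gives a weight $g$ that is the same for all routers.

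*Closed chains.* Take the modes on $P$ as background. A factor of (3.5) with both ends on the same side is unchanged. A factor with ends $v\in A$ and $v'\in B$ changes from $q^{|v|+|v'|}S_L$ to $q^{|v|+|v'|}R_L$. There is an even number of such factors, so Lemma 2(1) and the round-trip criterion apply.

*One-way chains.* Merge the modes at every router, and name each merged mode after its router. As in [10], we sort words by their passages between the two sides. A *switch* is a pair of letters, one in $A$ and one in $B$, with only letters of $P$ between them. Words without a switch lie in $A\cup P$ or in $B\cup P$, and have the same series in both networks.

In a word with $m\ge1$ switches, remove the letters strictly inside each switch. This leaves $m+1$ blocks, lying alternately in $A\cup P$ and $B\cup P$. Summed over the removed letters, a switch between $v$ and $v'$ contributes $q^{|v|+|v'|}S_L$ in $G$ and $q^{|v|+|v'|}R_L$ in $G'$. Absorb the factors $q^{|v|}$ and $q^{|v'|}$ into the adjacent blocks.

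Suppose that the last block lies in $B\cup P$; the other case is symmetric. These words have series

$$
KVS_L^m\ \text{ in }G,\qquad KVR_L^m\ \text{ in }G',\qquad V=\sum_{b\in B}q^{|b|}\,\Omega(b). \tag{4.1}
$$

Here $K\in\mathcal N$ accounts for the first $m$ blocks, and $\Omega(b)$ is the series of words in $B\cup P$ that begin with $b$. Both are the same in the two networks.

We claim that $V\in W_L\mathcal N$. For each $b\in B$ choose a shortest path $Q_b$ in $G$ from $b$ to $p_0$. It contains $P$ and has $L+|b|$ links, and distances along it equal distances in $G$. A word counted by $\Omega(b)$ either stays in $Q_b$, or has a first letter $b'$ outside $Q_b$. In the second case $b'\in B$. Cutting the word there gives

$$
\Omega(b)=W_{L+|b|}+\sum_{b'\in B\setminus Q_b}C(b,b')\,\Omega(b'), \tag{4.2}
$$

where $C(b,b')\in z\mathcal N$ accounts for the initial part and the transfer to $b'$. Iteration of (4.2) converges as a formal series. It expresses $\Omega(b)$ as a combination of series $W_M$ with $M>L$, with coefficients in $\mathcal N$. Lemma 2(2) proves the claim.

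Lemma 2(1) gives $W_LR_L^m\succeq W_LS_L^m$ for even $m$. Together with Lemma 2(3), it gives the same for odd $m$. Hence $KVR_L^m\succeq KVS_L^m$, and $G'$ is faster.

*The extremes.* We argue as in [9]. A tree other than a star has a link between two non-leaves, and the shift along that link creates a leaf. Repeating this reaches the star.

In a tree other than a path, walk from a leaf to the first router of degree at least 3, and move one of that router's other branches to the leaf. This undoes a shift and removes a leaf. Thus every tree is obtained from the path by shifts. Finally, a connected network is faster than any of its spanning trees, because its distances are no larger. ∎

### B. Effect of the degrees and of the service mapping

Root a tree and order the children of each router. The *breadth-first order* $v_1,\dots,v_n$ lists the routers level by level, with the children of earlier routers first. The tree is *greedy* if its degrees are nonincreasing in this order. A configuration on it is *greedy* if the occupancies are nonincreasing as well. The list of degrees and the list of occupancies determine the greedy configuration up to isomorphism.

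One list of degrees *majorises* another of the same size and sum if, for every $k$, its $k$ largest entries have at least as large a sum.

**Theorem 2.** *Consider any configuration on a tree. The greedy configuration with the same list of degrees and the same list of occupancies is faster for closed chains. With its anchor at the root, it is also faster for anchored chains, wherever the original anchor is. Both statements remain true if the greedy tree is built from a tree degree list that majorises the original one.*

The proof uses a reflection step, adapted from the method of [7, 8] and the branch exchanges of [5, 6]. Lemma 1 is what makes this step monotone for every deadline.

*Proof.* **Step 1: folds.** Let $x\ne y$ be routers of the tree $T$. Let $o$ be the midpoint of the path between them, which is a router or the middle of a link. Let $T_x$ be the set of routers closer to $x$ than to $y$, and define $T_y$ likewise.

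Pair the routers of the path symmetrically about $o$. Pair every router and every mode outside $T_x\cup T_y$ with itself. Then extend the pairing by any number of the following steps. If $v\in T_x$ is paired with $v'$, pair an unpaired neighbour of $v$ with an unpaired neighbour of $v'$, or an unpaired mode at $v$ with an unpaired mode at $v'$.

The paired routers form a subtree, on which the pairing is an automorphism $\sigma$. The other routers form branches hanging from this subtree. For each paired $v\in T_x$, the *fold* moves all unpaired modes and all unpaired branches from $\sigma v$ to $v$. Branches carry their modes with them.

Call the fold *maximal* if the pairing cannot be extended. In that case $v$ ends with the larger of the two degrees of $v$ and $\sigma v$, and with the larger of their two occupancies. The router $\sigma v$ ends with the smaller ones. So a maximal fold preserves both lists.

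**Step 2: a fold makes round trips faster, provided the anchor, if any, is not in $T_y$.** Attach to $T$ an empty mirror copy of every unpaired branch. Then $\sigma$ extends to an involutive automorphism of the enlarged tree, which contains both the old and the folded configuration. Let $Y$ be the set of its routers closer to $y$ than to $x$.

Take the paired modes as background, so that $\Gamma(\sigma v,\sigma w)=\Gamma(v,w)$. The fold sends each marked mode in $Y$ to its mirror position and moves no other mode. A factor of (3.5) with both ends in $Y$, or with neither, is therefore unchanged.

The remaining factors are even in number. Each changes from $\Gamma(a,\sigma b)$ to $\Gamma(a,b)$, where $a\notin Y$ and $\sigma b\in Y$. For two such factors we have

$$
\begin{aligned}
\Gamma(a,\sigma b)\,\Gamma(a',\sigma b')
&\preceq\Gamma(a,\sigma b')\,\Gamma(a',\sigma b)
=\Gamma(a,\sigma b')\,\Gamma(b,\sigma a')\\
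&\preceq\Gamma(a,b)\,\Gamma(\sigma b',\sigma a')
=\Gamma(a,b)\,\Gamma(a',b').
\end{aligned}\tag{4.3}
$$

Both inequalities are instances of Lemma 1. To check its hypothesis, note that every path leaving $Y$ passes through $o$. So in each of the first three products the two distances add up to
$$d(o,a)+d(o,b)+d(o,a')+d(o,b').$$
By the triangle inequality this is at least $d(a,b)+d(a',b')$. Grouping the changed factors in twos, we can apply the round-trip criterion.

**Step 3: maximal folds reach the greedy configuration.** Root $T$ at the anchor, or anywhere for closed chains, and take a breadth-first order. Every pairing has the following property.

> (∗) If $x$ precedes $y$, then the root is not in $T_y$, and each paired $v\in T_x$ precedes $\sigma v$.

If $x$ is closer to the root than $y$, the root lies in $T_x$. The path from the root to $\sigma v$ then passes through $o$, while the path to $v$ does not. Since $d(o,v)=d(o,\sigma v)$, the router $v$ is on an earlier level. If $x$ and $y$ are on the same level, then $o$ is their last common ancestor. The sets $T_x$ and $T_y$ are the subtrees of two children of $o$, in that order, and $v$ and $\sigma v$ are on the same level. This proves (∗).

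Suppose that $v_1,\dots,v_k$ already have the $k$ largest degrees and the $k$ largest occupancies, in nonincreasing order. Initially $k=0$. Take $x=v_{k+1}$ and any later $y$. Perform a maximal fold, attaching the moved branches as last children.

If a pair $(v,\sigma v)$ with $v\in T_x$ contains one of $v_1,\dots,v_k$, then $v$ is one of them, by (∗). Its degree and occupancy are at least those of $\sigma v$, so nothing moves within this pair. As the root is not in $T_y$, each moved branch consists of descendants of a router later than $v_k$. Hence $v_1,\dots,v_k$ keep their children and modes, and $x$ keeps position $k+1$.

After the fold, $x$ has the larger degree and the larger occupancy of $x$ and $y$. At most two such folds give it the largest remaining degree and the largest remaining occupancy. Induction on $k$, together with Step 2, proves the first two statements.

**Step 4: majorisation.** In a greedy configuration, take $x$ before $y$, where $y$ has degree at least 2. Leave unpaired one neighbour of $y$ that is off the path to $x$, and otherwise pair as much as possible. By (∗), the branch through that neighbour is the only thing that moves. The fold thus transfers one unit of degree from $y$ to $x$ and preserves the list of occupancies. Step 3 then makes the configuration greedy again.

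By the standard description of majorisation for integer lists, any majorising list of positive degrees is reached by unit transfers from an entry to one at least as large, with all entries remaining positive. This proves the last statement. ∎

The optimal placement is a betweenness ordering. Let $x$ precede $y$ in a greedy tree. By (∗), a maximal pairing covers all of $T_y$. Thus the branches at $y$ that avoid $x$ embed into distinct branches at $x$ that avoid $y$. Denote their sizes by $b_i\le a_i$, padding with zeros, and their totals by $\bar b\le\bar a$.

The betweenness of $x$, the number of pairs of other routers that it separates, is

$$
\sum_{i<j}a_ia_j+\bar a\,(n-1-\bar a),
$$

and similarly for $y$. The difference is at least $(\bar a-\bar b)(n-1-\bar a-\bar b)\ge0$. We obtain an exact counterpart of the numerical observation in [2].

**Corollary.** *On a greedy tree, for example a finite Cayley tree, a given list of occupancies is placed optimally for round trips by assigning larger occupancies to routers of larger betweenness. Ties are broken in breadth-first order, and the anchor, if any, is at the root.*

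Section II shows that Theorem 2 fails for one-way chains. However, the failure costs at most one transfer. On a tree $T$ of diameter $D$ we have $U\le U^\circ\le U+D$. So, for one-way chains and all $\omega$, $c_J$, $c$ and $t$, the corresponding greedy configuration satisfies

$$
\Pr\nolimits_{\text{greedy}}[\,MK\le t+LAT\cdot D\,]\ \ge\ \Pr\nolimits_T[\,MK\le t\,]. \tag{4.4}
$$

### C. Limit cases

Take a tree with one mode per router, and let $c=0$ and $c_J=1$. Several results quoted in Sec. I are then recovered.

| Case | What is counted | Theorem | Earlier result |
|---|---|---|---|
| $\omega=2$ and $U^\circ\le2t$ | pairs within distance $t$ | 2 | [5], and [3, 4] for the mean |
| $U\le\omega-1$ | walks of $\omega-1$ steps | 1 | [10] |
| $U^\circ\le\omega-1$ | closed walks of $\omega-1$ steps | 1 | [9] |
| $U^\circ\le\omega-1$ | closed walks of $\omega-1$ steps | 2 | [12] |

The first row is the shortest nontrivial chain. The others are the smallest possible length of a longer chain. Theorems 1 and 2 cover every $\omega$ together with every deadline.

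## V. Conclusion and final remarks

In the peer-to-peer model with random job chains, several design choices can be made without knowing $\omega$, $c_J$, $c$ or the deadline.

1. With equal occupancies, and for one-way or closed chains, a shift never slows a network down. The path is the slowest connected network and the star is the fastest tree.
2. For round trips on trees with given lists of degrees and occupancies, the greedy tree with its betweenness placement is optimal. Making the degrees more unequal, in the sense of majorisation, can only improve this optimum.
3. For one-way chains on trees with given degrees, an optimum for all deadlines may fail to exist. The greedy configuration loses at most one transfer, in the sense of (4.4).

These statements assume equal latencies, no queues, a fixed placement of modes and workflows made of independent chains. We have not treated architectures with brokers, or workflows with forks and joins inside the chains. Theorem 2 and its corollary say nothing about networks with cycles. We also do not know whether, with equal occupancies, the greedy tree minimises the *expected* one-way makespan for all $\omega$ and $c_J$.

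## Appendix A: Derivation of the four-point inequality

We need two rules besides merging. First, add a mode of weight $g$ at a router $p$. Cutting each word at the occurrences of the new letter changes $\Gamma$ into

$$
\Gamma^+(x,y)=\Gamma(x,y)+\zeta\,\Gamma(x,p)\,\Gamma(p,y),\qquad \zeta=\frac{g}{1-g\,[\Gamma(p,p)-1]}\in z\mathcal N. \tag{A1}
$$

Here $\Gamma(p,p)-1$ counts the nonempty words between successive occurrences.

Second, let $p$ be a leaf that hosts no mode, and let $p'$ be its neighbour. Then

$$
\Gamma(p,y)=q\,\Gamma(p',y)\quad(y\ne p),\qquad \Gamma(p,p)=1-q^2+q^2\,\Gamma(p',p'). \tag{A2}
$$

*Proof of Lemma 1.* Put

$$
\Delta(x_1,x_2,x_3,x_4)=\Gamma(x_1,x_2)\Gamma(x_3,x_4)-\Gamma(x_1,x_3)\Gamma(x_2,x_4).
$$

We show that (3.6) implies $\Delta\in(1-q)\mathcal N$, by induction on the number of routers. With one router, $\Delta=0$. Otherwise choose a leaf $p$ with neighbour $p'$. After merging, $p$ hosts at most one mode, say of weight $g$.

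Suppose first that $p$ is none of the $x_i$. Every visit to the mode at $p$ then uses the link $pp'$ twice. Moving this mode to $p'$, as a separate letter of weight $q^2g$, leaves $\Delta$ unchanged. Delete $p$ and apply the induction hypothesis.

Suppose now that $p$ is one of the $x_i$. Both $\Delta$ and (3.6) are invariant under the index permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$, so we may take $x_1=p$. Substituting (A1) shows that adding a mode at $p$ changes $\Delta$ into

$$
\Delta^+=[1+\zeta\,\Gamma(p,p)]\,\Delta .
$$

The factor lies in $\mathcal N$, so we may assume that $p$ hosts no mode.

If $x_4=p$ or $x_2=x_3$, then $\Delta=0$. Assume that neither holds. If $x_3=p$, then $x_2\ne p$, and (3.6) reads
$$d(p,x_2)+d(p,x_4)\le d(x_2,x_4).$$
This is impossible because $p$ is a leaf. Hence $x_3,x_4\ne p$, and (A2) gives

$$
\Delta=\begin{cases}
q\,\Delta(p',x_2,x_3,x_4), & x_2\ne p,\\[2pt]
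(1-q^2)\,\Gamma(x_3,x_4)+q^2\,\Delta(p',p',x_3,x_4), & x_2=p.
\end{cases}
$$

The new quadruples satisfy (3.6). In the first case both sides have dropped by one, and in the second case (3.6) is the triangle inequality. Delete $p$ and apply the induction hypothesis. ∎

## Appendix B: Derivation of the path inequalities

*Proof of Lemma 2.* Statement (1) is Lemma 1 for the routers $(0,0,L,L)$.

Let $L\ge1$. Let $\tilde R$ and $\tilde S$ be the values of $\Gamma(0,0)$ and $\Gamma(0,L)$ when only the interior modes $1,\dots,L-1$ are present. By (A2),

$$
\tilde R-\tilde S=\begin{cases}1-q,&L=1,\\ 1-q^2+q^2(R_{L-2}-S_{L-2}),&L\ge2.\end{cases}\tag{B1}
$$

Let $\Gamma'$ refer to the modes $0,\dots,L-1$, and let $\Gamma$ refer to all the modes. Put

$$
\zeta=\frac{g}{1-g(\tilde R-1)},\qquad \kappa=1+\zeta\tilde R\in\mathcal N,\qquad \alpha=\zeta\tilde S\in z\mathcal N,\qquad h=\frac g{1+g}.
$$

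By (A1), $\Gamma'(0,0)=\kappa\tilde R$ and $\Gamma'(0,L)=\kappa\tilde S$. Direct calculation gives $h\kappa=\zeta$, so $h\,\Gamma'(0,L)=\alpha$.

Consider the itineraries in (3.4) that leave from a router hosting a mode. Those whose word begins with that mode account for the fraction $h$ of the series. Indeed, prefixing that letter is a bijection from the remaining words onto these. It preserves the length and multiplies the weight by $g$.

Now cut words at the first occurrence of the letter $L$, if there is one. By the previous remark and the symmetry of the path,

$$
W_L=W_{L-1}+h\,\Gamma'(0,L)\,W_L,\qquad \Gamma(0,y)=\Gamma'(0,y)+\Gamma'(0,L)\,h\,\Gamma(L,y).
$$

The first identity says that $W_L=W_{L-1}/(1-\alpha)$. Since $1/(1-\alpha)\in\mathcal N$, iterating it proves (2).

The second identity, taken at $y=0$ and $y=L$, gives
$$R_L=\kappa\tilde R+\alpha S_L,\qquad S_L=\kappa\tilde S+\alpha R_L.$$
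Thus $(1+\alpha)(R_L-S_L)=\kappa(\tilde R-\tilde S)$, and so

$$
W_L(R_L-S_L)=\frac{\kappa}{1-\alpha^2}\;W_{L-1}(\tilde R-\tilde S),\qquad \frac{\kappa}{1-\alpha^2}\in\mathcal N. \tag{B2}
$$

We deduce (3) by induction on $L$. For $L=0$ we have $R_0=S_0$. For $L=1$ the claim follows from (B1) and (B2). For $L\ge2$,

$$
W_{L-1}(\tilde R-\tilde S)=(1-q^2)W_{L-1}+q^2\,W_{L-1}(R_{L-2}-S_{L-2}).
$$

The first term lies in $(1-q)\mathcal N$. So does the second, by (2) and the induction hypothesis for $L-2$. Equation (B2) completes the proof. ∎
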